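# Model Checking Probabilistic Operator Precedence Automata by Backward Reachability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit model checking for probabilistic Operator Precedence Automata (pOPA), a model of recursive probabilistic programs. Pontiggia, Bartocci and Chiari showed that, for future LTL and for the context-free logic POTLfχ, the qualitative problem is EXPTIME-complete and the quantitative problem is in EXPSPACE.

We give a short proof of these results. It builds no Büchi automaton for the formula and analyzes no strongly connected components. By Lévy's zero–one law, two backward reachability searches per subformula find the truth assignments of positive probability, and one linear system determines their probabilities.

The same argument gives PSPACE bounds for complete separated automata: always for the qualitative problem, and for the quantitative problem provided that no word has two final runs. The original statement omits this proviso. We show that without it the bound would imply P ≠ PSPACE.

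## 1 Introduction

A recursive probabilistic program over finite data is a pushdown system whose moves are random. Many of its requirements, such as pre/post-conditions, relate a call to its own return and lie beyond Linear Temporal Logic (LTL). Pontiggia, Bartocci and Chiari [15] introduced pOPA and the logic POTLfχ to verify such requirements in singly exponential time.

Their proof translates a formula into a pushdown Büchi automaton [7] and shows that this automaton is *separated*. It then classifies the strongly connected components of a product graph, and proves uniqueness for three systems of equations. We replace these steps by one probabilistic lemma and a monotonicity argument.

*Motivating Example.* A Markov chain starts in $s$ and moves, by a fair coin, to one of two absorbing states $g$ and $h$. Only $g$ satisfies the proposition $\mathrm a$. The truth value $x$ of "eventually $\mathrm a$" obeys
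$$x(n)=\mathrm a(n)\lor x(n+1),$$
so it propagates deterministically from right to left. This rule does not determine $x$: it allows the value 1 forever in $h$. The main task is to discard such spurious values.

*Our approach.* Let $H_k$ consist of the pairs of a state and a truth assignment for the first $k$ subformulas that have positive probability. We prove that
$$H_{k+1}=\mathrm{Pre}^*\bigl(\max \mathrm{Pre}^*(H_k\times\{0\})\bigr).$$
In words: set the new truth values to false, search backward, keep the maximal assignments, and search backward again. The reason is that, along almost every run, all assignments of positive probability at a distant time propagate back to the same assignment. This fact also makes the quantitative equations uniquely solvable.

*Complexity.* We prove the following bounds.

| Specification | Qualitative | Quantitative |
|---|---|---|
| POTLfχ or future LTL | EXPTIME-complete | EXPSPACE |
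| Complete separated automaton with one final run per word | PSPACE | PSPACE |
| Any complete separated automaton | PSPACE | EXPSPACE |

They match the main theorem of [15, Section 5.4] except for the last entry, where [15] states PSPACE. **We do not prove that case.** The argument in [15] tacitly assumes uniqueness of runs there, and the unrestricted statement would separate P from PSPACE (Proposition 5.9). The results for formulas are unaffected.

*Related Work.* Courcoubetis and Yannakakis [9] check LTL on finite chains one operator at a time. Couvreur, Saheb and Sutre [10] use separated automata instead. Apart from [15], the closest work is that of Etessami and Yannakakis [12], who propagate truth vectors backward through the summaries of a recursive Markov chain. Our product graph and linear system come from these papers, which all rely on an analysis of components. The support chain goes back to Esparza, Kučera and Mayr [11].

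Baier et al. [2] treat unambiguous automata on finite chains by spectral methods, and use a related zero–one property of regular events. Composing random maps until they become constant is the idea behind coupling from the past [16]. Our equations for formulas use the expansion law of POTL [8] and the abstract successor of CaRet [1], in the style of fixpoint logics on nested words [5].

*Contribution.* We give (a) a synchronization lemma that replaces the component analysis and the uniqueness arguments; (b) the recurrence above, which needs no acceptance condition; (c) a short hardness proof covering both logics; and (d) a complexity barrier for the one case we restrict.

*Organization.* Sections 2–4 present the automata, the model and the logic. Section 5 proves the upper bounds. The appendix contains the lower bound and the barrier.

## 2 Background

We use the definitions of [14, 15], but no lemma from these papers. Our two main tools are classical.

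- **Lévy's zero–one law** [19, Section 14.2]. If an event $E$ is determined by a random sequence $e_0,e_1,\dots$, then $P(E\mid e_0,\dots,e_{n-1})$ converges almost surely to the indicator of $E$.
- **Real arithmetic** [17]. Truth of first-order sentences over the reals, with rational polynomials of bounded degree and a fixed number of quantifier blocks, is decidable in PSPACE.

### 2.1 Operator Precedence Languages

An *OP alphabet* is a finite set $\Sigma$ with exactly one of the relations $\lessdot,\doteq,\gtrdot$ assigned to each ordered pair of letters. A delimiter $\#$ satisfies $\#\lessdot a$ for all $a\in\Sigma$.

**Definition 2.1.** An *Operator Precedence Büchi Automaton* (ωOPBA) $\mathcal B$ has finitely many states, sets $I$ and $F$ of initial and final states, and relations $\delta_{push},\delta_{shift},\delta_{pop}$. Its stack symbols are $\bot$, whose letter is $\#$, and pairs $[b,r]$ of a letter and a state. In state $q$, with top letter $b$ and next input letter $a$ (the *look-ahead*), it moves to $q'$ as follows.

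- **Push**, if $b\lessdot a$ and $(q,a,q')\in\delta_{push}$: read $a$ and push $[a,q]$.
- **Shift**, if $b\doteq a$ and $(q,a,q')\in\delta_{shift}$: read $a$ and replace the top symbol $[b,r]$ by $[a,r]$.
- **Pop**, if $b\gtrdot a$, the top symbol is $[b,r]$, and $(q,r,q')\in\delta_{pop}$: remove that symbol without reading.

A run is *final* if it visits $F$ infinitely often. The language $L_{\mathcal B}$ consists of the infinite words with a final run from a state in $I$ and the stack $\bot$.

**Definition 2.2.** The automaton $\mathcal B$ is

- *complete* if every infinite word has a final run from the stack $\bot$;
- *separated* if two final runs on the same word start in the same state whenever their initial top symbols carry the same letter and are never popped;
- *strongly unambiguous* (a term from [4]) if no word has two final runs from the stack $\bot$.

### 2.2 Chains and Supports

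Fix a word $w_1w_2\cdots$, read from the stack $\bot$, and put $w_0=\#$. The kinds of moves depend only on the word. Move $n$ leads from time $n$ to time $n+1$.

Suppose that move $n$ pushes a symbol and that move $m$ pops it, possibly after shifts. Then moves $n,\dots,m$ form a *closed support*, and we put $J(n)=m+1$. In all other cases $J(n)$ is undefined.

The *arc* at a given time is the pair $(i,j)$, where $i$ is the position of the top letter and $j$ that of the look-ahead. The *chain relation* $\chi(i,j)$ holds if $(i,j)$ is an arc and $j>i+1$. This is the usual definition in operational form: the letters held by the last symbol popped above $i$ form the underlying simple chain, and the gaps around them are empty or, inductively, chain bodies.

We need three facts.

**(F1)** Pops keep the look-ahead, and only finitely many occur in a row. Just after position $i$ is read, the arc is $(i,i+1)$.

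**(F2)** If time $n$ has arc $(i,i+1)$, the other arcs leaving $i$ are those at times $J(n),J(J(n)),\dots$. Indeed, a shift or pop removes $i$ for good, and a push hides it until the matching pop.

**(F3)** No two arcs $(i,j),(i',j')$ satisfy $i<i'<j<j'$. Indeed, when $(i,j)$ occurs, $i'$ has already been read and removed.

## 3 Probabilistic Operator Precedence Automata

**Definition 3.1.** A *pOPA* $\mathcal A$ has finitely many states, an initial state $s_0$, a labeling $\Lambda$ of states by letters, and rational distributions $\delta_{push}(s)$, $\delta_{shift}(s)$, $\delta_{pop}(s,r)$ on states. It moves as in Definition 2.1, with $\Lambda(s)$ in place of the look-ahead, and draws its next state from the corresponding distribution. It is required that
$$\delta_{pop}(s,r)(s')>0\ \text{ and }\ a\gtrdot\Lambda(s)\quad\text{imply}\quad a\gtrdot\Lambda(s').\tag{1}$$

Pushes and shifts emit the label of the current state. The emitted infinite word is the *trace*. By (1), a popped letter takes precedence over the next emitted letter. Hence an ωOPBA reading the trace makes the same kinds of moves as $\mathcal A$. We write $P(L)$ for the probability that the trace from $(s_0,\bot)$ lies in $L$.

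### 3.1 The Support Chain

A *semi-configuration* $c$ is a state together with a top stack symbol. A time is *pending* if the stack never gets lower afterwards. Let $[c{\uparrow}]$ be the probability that time 0 is pending in a run started at $c$, and put
$$C=\{c:[c{\uparrow}]>0\}.$$
This set contains $c_{in}=(s_0,\bot)$, since $[c_{in}{\uparrow}]=1$.

A *block* is a sequence of moves of positive probability that is a single shift, a single push, or a closed support. We write $e:c\to c'$ if block $e$ leads from $c$ to $c'$. Its weight $\mathrm{wt}(e)$ is the product of the probabilities of its moves.

If time 0 is pending, the pending times cut the run into infinitely many blocks. The first blocks are $e_0,\dots,e_{n-1}$, with $e_i:c_i\to c_{i+1}$, exactly when the run begins with these moves and the time reached is pending. This has probability $\mathrm{wt}(e_0)\cdots\mathrm{wt}(e_{n-1})\,[c_n{\uparrow}]$.

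Conditioned on time 0 being pending, the blocks therefore form a Markov chain on $C$, in which $e:c\to c'$ has probability
$$p(e)=\mathrm{wt}(e)\,[c'{\uparrow}]/[c{\uparrow}].$$
This is the *support chain*. We keep every block as a separate edge, so it has finitely many states and countably many edges.

A *path* $\pi=e_0e_1\cdots$ is an infinite path of this chain. It spells a run whose pending times are the block boundaries. We write $c_n$ for its states, $\pi_n$ for $e_ne_{n+1}\cdots$, and $P_c$ for the distribution of paths from $c$.

## 4 Precedence Oriented Temporal Logic

Letters are now sets of atomic propositions. Each contains one *structural label*, which determines its precedence relations. An arc $(i,j)$ is a *$d$-arc* if $w_i\lessdot w_j$ or $w_i\doteq w_j$, and a *$u$-arc* if $w_i\gtrdot w_j$ or $w_i\doteq w_j$.

POTLfχ has propositions, $\neg$, $\lor$, and the following operators for $t\in\{d,u\}$. At position $i$:

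- $\bigcirc^t\theta$ holds if $(i,i+1)$ is a $t$-arc and $\theta$ holds at $i+1$.
- $\chi_F^t\theta$ holds if $\theta$ holds at the end of some $t$-arc $(i,j)$ with $\chi(i,j)$.
- $\theta_1\,\mathcal U^t_\chi\,\theta_2$ holds if, for some $j\ge i$, the summary path from $i$ to $j$ exists, $\theta_2$ holds at $j$, and $\theta_1$ holds at its earlier positions.

The *summary path* repeatedly takes the longest $t$-arc that does not overshoot $j$. We also allow the LTL operators $\bigcirc$ and $\mathcal U$, so one proof covers both logics. The language $L_\varphi$ consists of the words satisfying $\varphi$ at position 1.

*Equations.* List the subformulas of $\varphi$ with operands first. Each subformula $\theta$ receives a *layer* of five Boolean variables, which take a value at every time:
$$
\begin{aligned}
x_\theta&=(\mathit{pop}\land \mathsf X\,x_\theta)\lor(\neg\mathit{pop}\land E_\theta),\\
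\mathit{now}^t_\theta&=t\land x_\theta,\\
\mathit{later}^t_\theta&=\mathsf J\,\mathit{now}^t_\theta\lor\mathsf J\,\mathit{later}^t_\theta\qquad(t\in\{d,u\}).
\end{aligned}\tag{2}
$$
At time $n$, the term $\mathsf X y$ means $y(n+1)$. The term $\mathsf Jy$ means $y(J(n))$, and is false if $J(n)$ is undefined. The atom $\mathit{pop}$ says that move $n$ is a pop, $d$ that it is a push or shift, and $u$ that it is a shift or pop. The term $E_\theta$ is as follows.

| $\theta$ | $E_\theta$ |
|---|---|
| $\mathrm a$ | the letter read contains $\mathrm a$ |
| $\neg\theta_1$ | $\neg x_{\theta_1}$ |
| $\theta_1\lor\theta_2$ | $x_{\theta_1}\lor x_{\theta_2}$ |
| $\bigcirc\theta_1$ | $\mathsf X\,x_{\theta_1}$ |
| $\bigcirc^t\theta_1$ | $\mathsf X\,\mathit{now}^t_{\theta_1}$ |
| $\chi^t_F\theta_1$ | $\mathsf X\,\mathit{later}^t_{\theta_1}$ |
| $\theta_1\,\mathcal U\,\theta_2$ | $x_{\theta_2}\lor(x_{\theta_1}\land\mathsf X\,x_\theta)$ |
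| $\theta_1\,\mathcal U^t_\chi\,\theta_2$ | $x_{\theta_2}\lor\bigl(x_{\theta_1}\land(\mathsf X\,\mathit{now}^t_\theta\lor\mathsf X\,\mathit{later}^t_\theta)\bigr)$ |

These equations form a *backward rule*: the first $k$ layers at time $n$ are a function of move $n$ and of the same layers at times $n+1$ and $J(n)$. This function is monotone in layer $k$. The *canonical solution* takes the least solution of each layer in turn.

**Lemma 4.1.** *In the canonical solution, $x_\theta(n)$ is true iff $\theta$ holds at the look-ahead position of time $n$.*

*Proof.* We use induction on $\theta$. By (F1), in any solution $x_\theta(n)$ equals $E_\theta$ at the move that reads the look-ahead. So $x_\theta$ describes a set $Y$ of positions. At the move that reads $i$:

- $\mathsf X\,x_\theta$ says that $i+1\in Y$;
- $\mathsf X\,\mathit{now}^t_\theta$ says that $(i,i+1)$ is a $t$-arc into $Y$;
- for the least choice of $\mathit{later}^t_\theta$, by (F2), $\mathsf X\,\mathit{later}^t_\theta$ says that some $t$-arc $(i,j)$ with $\chi(i,j)$ leads into $Y$.

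Applied to the layers of the operands, this settles every case except the untils.

Let $\theta=\theta_1\,\mathcal U^t_\chi\,\theta_2$. In any solution, $Y$ contains the $\theta_2$-positions and every $\theta_1$-position with a $t$-arc into $Y$. The least such set gives a solution, and hence the least one. It consists of the positions $i$ from which *some* path of $t$-arcs leads through $\theta_1$-positions to a $\theta_2$-position $j$.

Any such path contains the summary path. To see this, suppose $i<j$ and let $(i,h)$ be the longest $t$-arc with $h\le j$. A step over $h$ would contradict maximality if it started at $i$, and (F3) otherwise. So the path visits $h$, and we repeat the argument from there.

The LTL until is treated in the same way, with steps $(i,i+1)$ in place of $t$-arcs. ∎

## 5 Model Checking pOPA against POTLfχ

Given $\mathcal A$, a specification with language $L$, and a rational $\varrho\in[0,1]$, the *quantitative* problem asks whether $P(L)\ge\varrho$. The *qualitative* problem is the case $\varrho=1$.

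### 5.1 Types and Synchronization

Formulas and separated automata share the following structure.

**Definition 5.1.** A *typing* consists of a finite set $T(c)$ for each $c\in C$, a map $f_e:T(c')\to T(c)$ for each edge $e:c\to c'$, and a measurable assignment of a type $\tau(\pi)\in T(c)$ to each path $\pi$ from $c$, such that
$$\tau(e\pi)=f_e(\tau(\pi)).$$

The graph $G$ has the nodes $(c,q)$ with $q\in T(c)$. It has an edge $(c,f_e(q'))\to(c',q')$ for each $e:c\to c'$ and $q'\in T(c')$. We write $\mathrm{Pre}^*(S)$ for the nodes that reach $S$ in zero or more steps. A set $S$ is *closed* if $\mathrm{Pre}^*(S)=S$, and *full* if it has a node over every $c\in C$. Put
$$z(c,q)=P_c(\tau=q),\qquad H=\{(c,q):z(c,q)>0\},$$
$$W\bigl((c,q),(c',q')\bigr)=\sum_{e:c\to c',\ f_e(q')=q}p(e).$$

Conditioning on the first block gives $z=Wz$, so $H$ is closed. It is also full. By the Markov property, almost every path satisfies
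$$(c_n,\tau(\pi_n))\in H\quad\text{for all }n.\tag{3}$$

**Lemma 5.2 (Synchronization).** *For a path $\pi$, write $f_{<n}=f_{e_0}\circ\dots\circ f_{e_{n-1}}$.*

*(a) For almost every $\pi$ and all large $n$, we have $f_{<n}(q')=\tau(\pi)$ for every $(c_n,q')\in H$.*

*(b) If $S\subseteq H$ is full, then $\mathrm{Pre}^*(S)=H$.*

*(c) The vector $z$ is the only $y\ge0$ that vanishes outside $H$ and satisfies*
$$y=Wy,\qquad \sum_q y(c,q)=1\quad(c\in C).\tag{4}$$

*Proof.* (a) Let $\varepsilon$ be the least positive entry of $z$. The Markov property gives
$$P_c(\tau=q\mid e_0,\dots,e_{n-1})=\sum_{q':\,f_{<n}(q')=q}z(c_n,q').$$
By Lévy's law, almost surely this tends to 0 for each of the finitely many $q\ne\tau(\pi)$. Once it is below $\varepsilon$, no node of $H$ contributes to the sum.

(b) Let $(c,q)\in H$. Some path from $c$ of type $q$ satisfies (a). So $(c,q)$ reaches every node of $H$ over some $c_n$, and one of these lies in $S$. The other inclusion holds because $H$ is closed.

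(c) Since $y=W^ny$, the entry $y(c,q)$ is the $P_c$-expectation of
$$\sum_{q':\,f_{<n}(q')=q}y(c_n,q').$$
This sum lies in $[0,1]$. By (a), it almost surely equals the indicator of $\tau=q$ for all large $n$. Bounded convergence gives $y=z$. ∎

### 5.2 Qualitative Model Checking

For each specification we give a typing and a set $\mathit{Acc}$ of types such that
$$P(L)=\sum_{q\in \mathit{Acc}}z(c_{in},q).\tag{5}$$
Then $P(L)=1$ iff every node of $H$ over $c_{in}$ has its type in $\mathit{Acc}$. So it suffices to find $H$.

#### 5.2.1 Formulas

Equations (2) mention only moves, so they make sense along any path $\pi$. Let $\tau_k(\pi)\in\{0,1\}^{5k}$ be the first $k$ layers of the canonical solution at time 0.

No jump $J$ passes the end of a block. Applying the backward rule through a block $e$ therefore defines a map $f_e$ on $\{0,1\}^{5k}$. A solution along $\pi$ extends uniquely to $e\pi$, and least solutions correspond by monotonicity. Thus $\tau_k$ is a typing, with $T(c)=\{0,1\}^{5k}$.

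Denote its graph by $G_k$ and its set $H$ by $H_k$; in particular $H_0=C$. When all layers are present, Lemma 4.1 gives (5), with $\mathit{Acc}$ the vectors in which $x_\varphi$ is true.

Write a node of $G_{k+1}$ as $(c,q,\xi)$, where $\xi$ is the new layer. Order nodes with the same $(c,q)$ bitwise by $\xi$, and leave all others incomparable. The maps $f_e$ preserve this order. Let $\max R$ denote the set of maximal nodes of $R$.

**Lemma 5.3.** *In $G_{k+1}$,*
$$H_{k+1}=\mathrm{Pre}^*\bigl(\max\mathrm{Pre}^*(H_k\times\{0\})\bigr).$$

*Proof.* Let $R=\mathrm{Pre}^*(H_k\times\{0\})$.

First, $H_{k+1}\subseteq R$. Given a node of $H_{k+1}$, choose a path of that type that satisfies (3) for $\tau_k$. Keep the first $k$ layers canonical. Set the new layer to 0 from time $N$ on, and compute its earlier values by the backward rule.

By monotonicity, these values increase with $N$ and stay below the least solution. Their limit solves (2), since each equation involves finitely many values. So the limit is the least solution, and the value at time 0 is correct for large $N$. Taking for $N$ the start of a late block $e_n$, we see that the given node reaches $(c_n,\tau_k(\pi_n),0)\in H_k\times\{0\}$.

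Second, every node of $R$ lies below a node of $H_{k+1}$. A node of $R$ has the form $(c,f(q',0))$, where $(c',q')\in H_k$ and $f$ composes the maps along a finite path from $c$ to $c'$. Some extension $(c',q',\xi)$ lies in $H_{k+1}$. Since $H_{k+1}$ is closed, it contains $(c,f(q',\xi))$, which lies above the given node.

Together, these facts give $\max R\subseteq H_{k+1}$. The set $R$ is full, so $\max R$ is full, and Lemma 5.2(b) applies. ∎

**Example 5.4 (Motivating example, continued).** Keep only the variable $x$. The first search starts from $(s,0),(g,0),(h,0)$ and adds $(g,1)$ and $(s,1)$. It never finds the spurious node $(h,1)$. The maximal nodes are $(s,1),(g,1),(h,0)$. The second search restores $(s,0)$ but not $(g,0)$, leaving exactly the four nodes of positive probability.

#### 5.2.2 Separated automata

This subsection is not needed for formulas. Let $\mathcal B$ be complete and separated.

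Consider a path $\pi$ with trace $w$ and initial top letter $b$. A run of $\mathcal B$ *along* $\pi$ is a run on $w$ that starts with top letter $b$. It never pops its initial top symbol, so the state stored there is irrelevant. A final run along $\pi$ exists, by completeness applied to $bw$, or to $w$ if $b=\#$. By separation, all such runs start in the same state, which we call $\tau(\pi)$. The sets $\{\tau=q\}$ are analytic and partition the paths, so they are Borel.

Write $q\xrightarrow{e}q'$ if $\mathcal B$ can follow block $e$ from $q$ to $q'$. Concatenating and cutting final runs shows that
$$q\xrightarrow{e}\tau(\pi)\quad\text{iff}\quad q=\tau(e\pi).$$
So $\tau(e\pi)$ depends only on $e$ and $\tau(\pi)$. We obtain a typing with $T(c)=\{\tau(\pi):\pi\text{ starts at }c\}$, and (5) holds with $\mathit{Acc}=I\cap T(c_{in})$.

Call a step $q\xrightarrow{e}q'$ *final* if $\mathcal B$ can perform it while visiting $F$. An edge of $G$ is final if it comes from a final step.

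**Lemma 5.5.** *$H$ is the only set $S$ of nodes such that (i) $S$ is minimal among closed full sets, and (ii) every node of $S$ starts a walk within $S$ that uses a final edge.*

*Proof.* The set $H$ satisfies (i) by Lemma 5.2(b). For (ii), follow a final run along a path that has the given type and satisfies (3).

Conversely, let $S$ satisfy (i) and (ii). Consider the vectors $y\ge0$ that vanish outside $S$ and sum to 1 over each $c$. They form a nonempty compact convex set, which $W$ maps into itself. By Brouwer's theorem, one of them satisfies $y=Wy$. Its support is closed and full, so it equals $S$.

Define a Markov chain on $S$ that, from $(c,q)$, takes the step $q\xrightarrow{e}q'$ to $(c',q')$ with probability $p(e)\,y(c',q')/y(c,q)$. Start it over $c$ with distribution $y(c,\cdot)$. A history $q_0,e_0,\dots,e_{n-1},q_n$ has probability
$$p(e_0)\cdots p(e_{n-1})\,y(c_n,q_n).$$
The blocks and $q_n$ determine the earlier states. Summing over $q_n$ therefore shows that the blocks have distribution $P_c$.

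The chain has finitely many states, so by (ii) it almost surely takes infinitely many final steps. These give a final run of $\mathcal B$ from $q_0$. Hence $q_0=\tau(\pi)$ almost surely, so $y=z$ and $S=H$. ∎

### 5.3 Quantitative Model Checking

It remains to compute $C$, $G$ and $W$. All three come from the usual summary equations for pushdown systems [11, 12].

An *annotation* of a block assigns a value from a finite set to each of its times, subject to local constraints. A shift or an unmatched push constrains the two values around it. A push and its matching pop constrain the four values around them. We use three instances:

- Boolean vectors, constrained by the backward rule;
- states of $\mathcal B$, constrained by its transitions;
- a single value, with no constraints.

Let $v=(c,q)$ range over pairs of any semi-configuration and a value. We define rational coefficients, each of which is 0 unless its constraint holds. The entries $\mathit{Sh}(v,v')$ and $\mathit{Pu}(v,v')$ are the probabilities of a shift and of a single push from $c$ to $c'$. The entry $K(v,v_1,v_2,v')$ is the probability of a push from $c$ to $c_1$, times that of a pop from $c_2$ to the state of $c'$. It is 0 unless $c$ and $c'$ have the same stack symbol. Finally, $D$ is the diagonal 0/1 matrix marking the pairs whose next move is a pop.

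Let $\mathit{Su}(v,v')$ be the total weight of annotated closed supports from $v$ to $v'$. Let $Z(v,v')$ be the total weight of annotated sequences of shifts and closed supports from $v$ to $v'$ if $D$ marks $v'$, and 0 otherwise. Then
$$Z=D+(\mathit{Sh}+\mathit{Su})\,Z,\qquad \mathit{Su}(v,v')=\sum_{v_1,v_2}K(v,v_1,v_2,v')\,Z(v_1,v_2).\tag{6}$$
Read as a grammar, (6) derives each annotated sequence exactly once. Its $r$-th iterate from 0 sums the derivations of depth at most $r$. Hence $(Z,\mathit{Su})$ is its least solution over $[0,\infty]$.

**Lemma 5.6.** *In time polynomial in the size of (6), one can find the positive entries of its least solution. For any list of finite entries, one can also write an $\exists\forall$ formula over the reals that defines them.*

*Proof.* For the first claim, iterate (6) over the Booleans.

For the second, substitute 0 for the zero entries, and keep only the variables on which the listed entries depend, directly or indirectly. These are finite, because a finite sum of products of positive factors has no infinite factor. They form the least solution of the remaining system $x=g(x)$, which is defined by
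$$x\ge0\ \land\ x=g(x)\ \land\ \forall x'\,\bigl(x'\ge0\land x'=g(x')\Rightarrow x\le x'\bigr).$$
Quantify the unlisted variables existentially. ∎

*The set $C$.* With the one-value annotation, $[c{\uparrow}]=1-\sum_{c'}Z(c,c')$. So $C$ is computable in space polynomial in $|\mathcal A|$.

*The graph $G$.* Its edges are the positive entries of $\mathit{Sh}+\mathit{Pu}+\mathit{Su}$ between nodes. For automata, the same Boolean iteration finds the final edges if it carries a flag for a visit to $F$. Moreover, $q\in T(c)$ iff $(c,q)$ reaches a cycle with a final edge in the graph of all pairs over $C$. Given $C$, all of this takes time polynomial in the size of (6).

*The probabilities.* Suppose that every edge $e:c\to c'$ has exactly one annotation ending in any given $q'\in T(c')$. Then, for nodes $v,v'$,
$$W(v,v')=(\mathit{Sh}+\mathit{Pu}+\mathit{Su})(v,v')\,[c'{\uparrow}]/[c{\uparrow}].\tag{7}$$
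In particular, these entries of $\mathit{Su}$ are finite.

The supposition holds for formulas, because the backward rule is a function. It also holds if $\mathcal B$ is strongly unambiguous. Indeed, two annotations ending in $\tau(\pi)$ would give two final runs along $e\pi$, both starting in $\tau(e\pi)$. Let $w$ be the trace of $e\pi$ and $b$ its initial top letter. If $b=\#$, this is already a contradiction. Otherwise, prefix both runs with the first move of a final run on $bw$.

Given $H$, we can now express $P(L)\ge\varrho$ as follows: there is a $y\ge0$, vanishing outside $H$, that satisfies (4) and $\sum_{q\in\mathit{Acc}}y(c_{in},q)\ge\varrho$. This is correct by Lemma 5.2(c). By (7) and Lemma 5.6, after clearing denominators, it is an $\exists\forall$ sentence of size polynomial in (6) and the encoding of $\varrho$.

### 5.4 Complexity

The lower bound is proved in Appendix A.1.

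**Lemma 5.7.** *Qualitative model checking of pOPA is EXPTIME-hard, both for POTLfχ and for future LTL.*

**Theorem 5.8.** *Let $\mathcal A$ be a pOPA, $\varphi$ a POTLfχ or future LTL formula, and $\mathcal B$ a complete separated ωOPBA, over one OP alphabet. Let $\varrho\in[0,1]$ be rational.*

1. *For either logic, deciding $P(L_\varphi)\ge\varrho$ is EXPTIME-complete for $\varrho=1$, and is in EXPSPACE in general.*
2. *Deciding $P(L_{\mathcal B})\ge\varrho$ is in PSPACE if $\varrho=1$ or if $\mathcal B$ is strongly unambiguous.*

*Proof.* First compute $C$, in space polynomial in $|\mathcal A|$.

For a formula, system (6) has size $\mathrm{poly}(|\mathcal A|)\,2^{O(|\varphi|)}$. Building the graphs $G_k$ and applying Lemma 5.3 to each layer takes time of the same form. This decides the qualitative problem, and Lemma 5.7 gives hardness. The sentence of Section 5.3 decides the quantitative problem in exponential space.

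For an automaton, (6) has polynomial size. We find $H$ in polynomial space by enumerating sets of nodes and testing the conditions of Lemma 5.5, with a second enumeration for minimality. This decides the qualitative problem. If $\mathcal B$ is strongly unambiguous, the sentence of Section 5.3 decides the quantitative problem in polynomial space. ∎

For finite-state automata, separation implies strong unambiguity. For ωOPBA it does not, because separation says nothing about states that occur only inside closed supports. Duplicating such a state preserves separation and multiplies the runs.

The argument of [15, Section 5.3] also needs uniqueness of runs. Its equations (3a) count runs with multiplicity, while (3c) equates their total weight with a probability. The next result, proved in Appendix A.2, shows what removing the hypothesis would entail.

**Proposition 5.9.** *For arbitrary complete separated ωOPBA, quantitative model checking is in EXPSPACE. If it is in PSPACE, even for the fixed threshold $\varrho=1/2$, then $\mathrm P\ne\mathrm{PSPACE}$.*

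## 6 Conclusion

The singly exponential bounds for POTLfχ and LTL rest on two facts. Truth values propagate backward by a rule that is monotone in each new layer, and the values of positive probability synchronize along almost every run. The second fact also handles complete separated automata, with the quantitative PSPACE bound proved under strong unambiguity.

Past operators do not fit Definition 5.1, since their truth is not a function of the remaining path. We leave open whether the method extends to full POTL.

## A Appendix: Omitted Proofs

Both reductions start from the *intersection problem*: do a given pushdown automaton $\mathcal P$ and deterministic finite automata (DFAs) $\mathcal D_1,\dots,\mathcal D_k$ accept a common word? We use two published facts.

- The problem is EXPTIME-complete ([18]; see also [13, proof of Proposition 2.4]).
- There is an $\eta>0$ such that, for every fixed $k$, it cannot be solved in time $O(n^{\eta k})$ on inputs of size $n$ [18].

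After a polynomial transformation, $\mathcal P$ starts with an empty stack in a non-accepting state and accepts by control state. Each transition pushes one symbol, pops one symbol, or leaves the stack alone. We also let the DFAs read the transitions of $\mathcal P$ in place of its input letters.

*The simulator.* Use the structural labels **beg**, **call**, **ret** and **stm**. Put $a\gtrdot b$ if $a$ is **ret** or $b$ is **beg**. Otherwise put $a\lessdot b$ if $a$ is **beg** or $b$ is **call**. In the remaining cases put $a\doteq b$.

A pOPA emits **beg** and then simulates $\mathcal P$ in rounds. In each round it stops with probability $1/2$, or with certainty if no transition leaves the current control state. Otherwise it picks such a transition uniformly and emits a letter naming it. The label is **call** for a push, **ret** for a pop, and **stm** otherwise.

A **call** is always pushed, and the stored state records the symbol pushed by $\mathcal P$. After a **ret**, an auxiliary state labeled **stm** pops and inspects the stored state. The simulation stops and fails unless that state records the required symbol. A symbol pushed by **stm** or **ret** can lie only directly above **beg**, so it correctly signals an empty simulated stack.

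Condition (1) holds because only **ret** takes precedence over **stm**, and **ret** takes precedence over everything. Unused distributions are self-loops.

The simulation *succeeds* if it stops, without failing, in an accepting control state. Successful simulations are exactly the accepting computations of $\mathcal P$, and each has positive probability.

### A.1 Hardness of Model Checking

As in [3, 12, 15], the model guesses and the formula checks.

*Proof of Lemma 5.7.* After each simulated transition, let the simulator emit $k$ further **stm** letters. The $i$-th names a random edge of $\mathcal D_i$ that reads this transition. In the first round, only edges leaving initial states are used.

When the simulation stops, the pOPA loops forever on a **stm** letter. This letter carries the proposition $\mathit{acc}$ iff the simulation succeeded and all edges of the last round entered accepting states. One bit of memory suffices for the latter test, so the pOPA has polynomial size.

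Let $\mathit{err}$ be the disjunction of the formulas $g\land\bigcirc^{k+1}g'$, where $g,g'$ are edges of the same $\mathcal D_i$ and $g'$ does not start where $g$ ends. A run violates
$$\Diamond\mathit{acc}\Rightarrow\Diamond\mathit{err}$$
iff it describes an accepting computation of $\mathcal P$ together with accepting runs of all the DFAs. Each such run has positive probability, since it is deterministic after a finite prefix. So the formula holds almost surely iff the intersection is empty. As EXPTIME is closed under complement, this proves the claim for LTL.

For POTLfχ, replace $\Diamond\theta$ by $\top\,\mathcal U^d_\chi\,\theta$. Position 1 never leaves the stack, so each position $j>1$ is read at a $d$-arc $(i,j)$ with $1\le i<j$. Every position is thus reachable from 1 by $d$-arcs, and the two formulas agree at position 1 by the proof of Lemma 4.1.

In the disjuncts for $\mathcal D_i$, replace $\bigcirc^{k+1}$ by $(\bigcirc^d)^{k-i+1}(\bigcirc^u)^i$. The first $k-i+1$ steps leave a **stm** letter, so they are $d$-arcs. The last $i$ enter a **stm** letter from a letter other than **beg**, so they are $u$-arcs. The meaning is unchanged, and the size remains polynomial. ∎

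### A.2 Separated Automata with Ambiguous Supports

*Proof of Proposition 5.9.* For the upper bound, annotate blocks with binary relations on the states of $\mathcal B$. Before a shift or an unmatched push, the value is its transition relation followed by the next value. Before a pop, the value is the identity. Before a matched push of $a$ at time $n$, it consists of the pairs $(q,r)$ for which there are $q_1,r_1,q_2$ such that

- $(q,a,q_1)\in\delta_{push}$ and $(q_1,r_1)$ is in the value at $n+1$;
- $(r_1,q,q_2)\in\delta_{pop}$ and $(q_2,r)$ is in the value at $J(n)$.

Each block $e$ has exactly one annotation ending in the identity, and it starts with the relation $\xrightarrow{e}$. Summing the right side of (7) over the initial relations that contain $(q,q')$ therefore gives $W$. The sentence of Section 5.3 now has exponential size, which gives EXPSPACE.

For the second claim, fix $k$ and consider an intersection instance of size $n$ with $k^2$ DFAs $\mathcal D_{ij}$, where $1\le i,j\le k$. We reduce it to model checking in time $n^{O(k)}$. The reduction uses
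$$g(y)=\bigvee_i\bigwedge_j y_{ij},$$
a standard example of a function with small certificates and full degree (see [6]). Its value is always forced by $k$ of its inputs: a row of ones, or one zero from each row.

*The model.* After **beg**, emit a **stm** letter naming a uniformly random $m\in\{0,1\}^{k\times k}$. Run the simulator, which stops almost surely, and emit a **stm** letter reporting whether it succeeded. Then return to the initial state. That state pops without changing until the stack is empty, and starts again.

A *phase* is a maximal **beg**-free factor following a **beg**. For the first phase, let $x_{ij}=1$ iff the simulation succeeded and $\mathcal D_{ij}$ accepts it. Define the value of the phase as
$$h=g(m\land x)\oplus(|m|\bmod2),$$
where $|m|$ counts the ones in $m$. For fixed $x$, the probability over $m$ that $h=1$ is
$$\frac12+2^{-k^2}\sum_m(-1)^{|m|}g(m\land x).$$
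If some $x_{ij}=0$, flipping $m_{ij}$ cancels the terms in pairs. If all $x_{ij}=1$, then $1-g$ factors over the rows, and the sum is $-\bigl(-(-1)^k\bigr)^k=-1$. Hence $h=1$ has probability at least $1/2$ iff the intersection is empty.

*The specification.* Each bit $m_{ij}\land x_{ij}$ is computed from the phase by a DFA with $O(n)$ states, and the parity by a DFA with constantly many states. Make these DFAs total, so that they define $h$ on every finite phase. Give infinite phases the value 0.

The automaton $\mathcal B$ has two *verdicts* 0 and 1, states $\mathit{idle}$ and $\mathit{wait}$, and *checking states*. The initial state is 1. The final states are the verdicts and $\mathit{idle}$. Its transitions are as follows.

- The states $\mathit{idle}$ and $\mathit{wait}$ read letters other than **beg**, and pop, without changing. The state $\mathit{wait}$ may also pop into a verdict.
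- A verdict can only push **beg**. It enters a checking state that selects $k$ of the $k^2$ DFAs and starts them together with the parity DFA. Verdict 0 may enter $\mathit{idle}$ instead.
- A checking state advances its DFAs on letters other than **beg**. It is unchanged by popping a symbol that stores a checking state. It may pop a symbol that stores a verdict $b$ iff the outputs of its DFAs force $h=b$, and it then enters either verdict.

The symbol pushed by **beg** is popped exactly when the next **beg** arrives, and it is the last symbol popped then. So $\mathcal B$ is complete. It reads a **beg**-free word in $\mathit{idle}$. On any other word, it reads the prefix before the first **beg** in $\mathit{wait}$, guesses the value and a certificate for each finite phase, and reads an infinite phase in $\mathit{idle}$.

To check separation, consider a final run that never pops its initial top symbol. It cannot start in a checking state, since it would never meet a stored verdict and so would stay in checking states. From $\mathit{idle}$, its word has no **beg**. From $\mathit{wait}$, its word contains **beg** but does not start with it. From verdict $b$, its word starts with **beg** and the first phase has value $b$. These cases are disjoint, so $\mathcal B$ is separated.

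Thus $P(L_{\mathcal B})\ge1/2$ iff the intersection is empty. For fixed $k$, the automaton has $O(n^k)$ states, and the instance is built in time $n^{O(k)}$.

Suppose that a polynomial-space algorithm decides this threshold problem, and that $\mathrm P=\mathrm{PSPACE}$. Then there is a constant $\gamma$, independent of $k$, such that intersection with $k^2$ DFAs is decidable in time $O(n^{\gamma k})$. For $k>\gamma/\eta$, this contradicts the lower bound of [18]. ∎
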